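# Tight Regret Bounds for Thompson Sampling with Trajectory Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning with trajectory feedback, the agent sees only the sum of the rewards of each episode. Efroni, Merlis and Mannor (2021) proposed two tractable Thompson Sampling algorithms for this setting. They proved regret bounds of $\tilde O((SA)^{3/2}H\sqrt K)$ with a known model and $\tilde O(S^2A^{3/2}H^{3/2}\sqrt K)$ with an unknown one, and asked whether these can be improved. We show that the worst-case regret of both algorithms is $\tilde\Theta(SAH\sqrt K)$ when $H\le S$ and $K$ is large. We then show that rescaling the noise, the regularization and the bonus cannot remove the linear dependence on $S$. This holds with two actions, horizon five and i.i.d. initial states, where other algorithms attain $\tilde O(\sqrt{SK})$. The hard instance is a fixed MDP in which the algorithm's own decisions amplify the noise in its estimates into a lasting bias.

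## 1 Introduction

A reward for every step is often unavailable in Reinforcement Learning (RL), while a score for a whole episode is easy to collect. A natural response is to fit per-step rewards to the scores by least squares, perturb the fit, and plan. Efroni et al. (2021) analyzed this method for a known transition model (TS) and for an unknown one (UCBVI-TS). Their work raises two questions about it.

*(i) For linear bandits in dimension $SA$, the analysis of Thompson Sampling gives a factor $(SA)^{3/2}$. Does the structure of an MDP allow a smaller power, and how small?*

*(ii) The guarantee for UCBVI-TS has a further factor $\sqrt S$. Does learning the model really cost this much?*

Later work obtained better rates with other algorithms. We answer both questions for the original algorithms, and we bound what retuning them can achieve.

Section 2 defines the setting. In Section 3 we prove that both algorithms, unchanged, have regret $\tilde O(SAH\sqrt K)$. This improves the leading term for UCBVI-TS by a factor $S\sqrt{AH}$. In Section 4 we prove lower bounds. Large noise causes too much exploration (Section 4.1), and smaller noise can be trapped into linear regret (Section 4.2). The trap exploits a feature specific to these algorithms: they regress on *realized* visit counts but plan with *expected* ones. Table 1 summarizes the results.

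| Result | Algorithm | Tuning | Regret |
|---|---|---|---|
| Efroni et al. | TS | original | $\tilde O((SA)^{3/2}H\sqrt K)$ |
| Efroni et al. | UCBVI-TS | original | $\tilde O(S^2A^{3/2}H^{3/2}\sqrt K)$ |
| Theorem 1 | both | original | $\tilde O(SAH\sqrt K)$ |
| Theorem 2 | both | any regular tuning with $\lambda\ge H$ | $\tilde\Omega(SAH\sqrt K)$ |
| Theorem 2 | both | any regular tuning | $\tilde\Omega(S\sqrt A\,H\sqrt K)$ |

*Table 1: Leading terms for $S$ states, $A$ actions, horizon $H$ and $K$ episodes. The ridge parameter is $\lambda$. Parameter ranges are given in the theorems.*

## 2 Notations and Definitions

An MDP has $S$ states, $A\ge2$ actions, horizon $H$ and a time-independent kernel $P$. Rewards lie in $[0,1]$, have means $r(s,a)$, and are independent given the trajectory. In episode $k$ the agent plays a policy $\pi_k$ from the state $s_1^k$. It observes the trajectory, including $s^k_{H+1}$, and the sum $\hat V_k$ of its $H$ rewards. The vector $\hat d_k\in\mathbb R^{SA}$ counts the visits to each pair in steps $1,\dots,H$. The regret is $\mathrm R(K)=\sum_{k\le K}(V_1^*-V_1^{\pi_k})(s_1^k)$.

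**The Algorithms.** From the first $k-1$ episodes, form the visit counts $n_k$, the empirical kernel $\bar P_k$ (whose rows are zero at unvisited pairs), and
$$G_k=\lambda I+\sum_{l<k}\hat d_l\hat d_l^\top,\qquad \hat r_k=G_k^{-1}\sum_{l<k}\hat d_l\hat V_l,\qquad b_k=\frac{\alpha_k}{\sqrt{n_k\vee1}}.$$
UCBVI-TS draws $\xi_k\sim\mathcal N(0,v_k^2G_k^{-1})$ and sets $\tilde r_k=\hat r_k+\xi_k$. It computes $\pi_k$ and its value $\tilde V$ by backward induction over all states, with kernel $\bar P_k$ and reward $\tilde r_k+b_k$. TS is the same algorithm with $\bar P_k=P$ and $b_k=0$.

**Tunings.** The *original tuning* is
$$\lambda=H,\qquad v_k^2=9SAH\log\frac{10kH^2}{\delta},\qquad \alpha_k^2=H^2\log\frac{40SAH^2((k-1)\vee1)^3}{\delta}.$$
For an integer $B\ge SA$, a deterministic tuning is *$B$-regular* if, for $k\le K$:

- $\lambda$, $v_k$ and $\alpha_k$ lie in $[1/B,B]$;
- $v_k$ is nondecreasing and $v_k/\log(ek)$ is nonincreasing.

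For a suitable $B$, this covers all constant tunings and all rescalings of the original one.

**Notations.** We write $\|x\|_k=\sqrt{x^\top G_k^{-1}x}$, and $\mathbf e_{s,a}$ is a unit vector. The standard Gaussian upper tail is $\bar\Phi$. The letters $c,C$ denote positive absolute constants that may change between lines, and a tilde hides logarithms. A *path* $\tau$ is a sequence of at most $H$ state-action pairs, and $x$ denotes its count vector. We set
$$\Gamma(\tau)=\sum_h\big(V_h^*(s_h)-Q_h^*(s_h,a_h)\big)\in[0,H^2].$$
The regret of a policy is the expectation of $\Gamma$ over its trajectories.

## 3 An Improved Guarantee for TS and UCBVI-TS

**Theorem 1 (Upper Bound).** *Let $H\le SA$ and use the original tuning. The initial states may depend arbitrarily on the past. With probability at least $1-\delta$, for all $K$, UCBVI-TS satisfies*
$$\mathrm R(K)\le\tilde O\big(SAH\sqrt K+S^{5/2}A^{3/2}H^{7/2}\big).$$
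*TS satisfies the same bound without the second term.*

*Proof sketch.* There are at most $(2SA)^H$ paths. So the perturbation of every path is within $\tilde O(\sqrt H)$ standard deviations, in place of $\sqrt{SA}$. We then bound the regret by expectations of nonnegative functions of a path. Such expectations need only be compared up to a constant factor between $\bar P_k$ and $P$, so the model error enters as a lower-order term. The full proof is in Appendix A. ∎

## 4 Lower Bounds for Every Regular Tuning

The original noise scale is about $\sqrt{SAH}$, while the noise in a score has scale $\sqrt H$. One might hope to gain a factor $\sqrt{SA}$ by reducing $v_k$. Our main result rules this out.

**Theorem 2 (Lower Bound).** *Let $S$ exceed an absolute constant, $5\le H\le S/6$ and $B^{300}\le K\le\exp(S^{1/4})$. For every $B$-regular tuning of TS or UCBVI-TS, there is an MDP with i.i.d. initial states on which*
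$$\mathbb E\,\mathrm R(K)\ge c\sqrt{SAHK}\,\max\{v_K,\bar v\},\qquad \bar v=\max\left\{\sqrt{\frac{SA\lambda}{\log K}},\ \sqrt{\frac{SH}{\log S\,\log K}}\right\}.$$

Thus the rate in Theorem 1 is optimal, up to logarithms, among regular tunings with $\lambda\ge H$. When $A$ is bounded, it is optimal among all regular tunings.

### 4.1 Large Noise

**Proposition 3 (Cost of the Noise).** *Let $H\le S$, $B\ge12$ and $K\ge B^4$. For every $B$-regular tuning of either algorithm, there is an MDP with i.i.d. initial states on which $\mathbb E\,\mathrm R(K)\ge c\,v_K\sqrt{SAHK}$.*

The proof is in Appendix B. For the original tuning, this already matches Theorem 1.

### 4.2 Small Noise

**Proposition 4 (Linear Regret).** *There is an absolute constant $c_0>0$ with the following property. Under the conditions of Theorem 2, if $v_K\le c_0\bar v$, then $\mathbb E\,\mathrm R(K)\ge K/B^{131}$ on some MDP with i.i.d. initial states.*

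*Proof sketch.* A *cell* contains two states that are almost always visited together. Their total reward is learned accurately and their bonuses become negligible, but the split of the total stays uncertain. A rare branch that visits one of the two states at random has a known expected value, and yet it reveals information about the split. Such a branch changes the Gram matrix without affecting the plan.

We arrange for the algorithm to take these branches according to its samples from other cells. The aim is to correct overestimated cells more than underestimated ones, so that the average over cells is biased downward.

The difficulty is that an estimation error tilts a decision by only about $\sqrt H/v_k$, which can be nearly as small as $S^{-1/2}$. We record the tilt in the sample size of a second cell. The Gaussian tail converts this into a larger tilt of another decision, and $O(\log S)$ such stages make the tilt constant. An optimal action whose value is the average over cells then looks suboptimal, and is not played. Appendices C and D give the proof. ∎

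*Proof of Theorem 2.* If $v_K>c_0\bar v$, apply Proposition 3. Otherwise Proposition 4 gives regret at least $B^{19}\sqrt K$. This suffices, because $\sqrt{SAH}$, $v_K$ and $\bar v$ are at most $B$. ∎

## 5 Discussion and Conclusions

We determined the worst-case regret of TS and UCBVI-TS, and showed that regular retuning leaves it linear in $S$. This is a limitation of the algorithms, and not of the feedback model. Zhang et al. (2025) attain $\tilde O(\sqrt{SAH^3K})$ for large $K$ with an unknown model. Lancewicki and Mansour (2025) attain $\tilde O(H^2\sqrt{SAK}+H^3\sqrt K)$ efficiently with a known one. For bounded $A$ and $H$, Theorem 2 separates every regular tuning from these rates by a factor $\tilde\Omega(\sqrt S)$. Du et al. (2025) improved the optimistic algorithm of Efroni et al. by a factor $\sqrt H$. Cassel et al. (2024) and Liu et al. (2026) studied randomized reward estimates in linear MDPs.

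The closest lower bounds that we know are due to Hamidi and Bayati (2020). They show that *uninflated* linear Thompson Sampling can have linear regret, either through a misplaced prior mean or through selection bias summed over many independent blocks (see also Nie et al., 2018). Our two traps use these two sources of bias. The new ingredients are the amplifier, which keeps the selection bias at full strength under nearly $\sqrt S$-fold inflation, and its realization inside one tabular MDP where count-based bonuses do not help.

The upper bound combines known ideas. Optimism with fixed probability comes from Agrawal and Goyal (2013), Russo (2019) and Efroni et al. (2021). The union bound over trajectories is an idea of Zhang et al. (2025), whose reference model also rests on a multiplicative comparison of kernels.

Several questions remain. When $\lambda\ll H$ and $A$ is large, our bounds differ by up to $\sqrt A$. We do not cover data-dependent tunings, or give lower bounds for $H>S$. Finally, the exponent $300$ is not optimized. Theorem 2 restricts the possible leading terms of a regret bound, and makes no claim at practical sample sizes.

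## A Proof of Theorem 1

Facts (U1)–(U5) are stated in Appendix E.

### A.1 The Good Event

Let $\iota=\log(CS^2AHk^3/\delta)$. By (U1), Hoeffding's and Bernstein's inequalities, and union bounds, the following hold for all $k,s,a,s',h$ with probability at least $1-\delta/2$:
$$\|\hat r_k-r\|_{G_k}\le v_k,\qquad \big|(\bar P_k-P)(\cdot|s,a)^\top V^*_{h+1}\big|\le b_k(s,a),$$
$$|\bar P_k-P|(s'|s,a)\le\sqrt{\frac{2P(s'|s,a)\iota}{n_k(s,a)}}+\frac{\iota}{n_k(s,a)}\quad\text{if }n_k(s,a)\ge1.$$

Fix a history on which these hold at episode $k$, and fix $s_1^k$. Let $\mathbb E_k$ average over $\xi_k$ and the path generated by $\pi_k$ under $P$. Let $\bar{\mathbb E}_k$ be the same under $\bar P_k$, where a path ends at a zero row. For a fixed policy we write $\bar{\mathbb E}^\pi$.

### A.2 Optimism with Fixed Probability

Set $\beta_k^2=2\log((2SA)^Hk^2)$ and $\psi_k(\tau)=9v_k\beta_k\|x\|_k+2x^\top b_k$.

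**Lemma 5 (Regret in the Empirical Model).** $\bar{\mathbb E}_k\Gamma\le\bar{\mathbb E}_k\psi_k+8v_k\sqrt H/k^2$.

*Proof.* Write $V^*$ and $\tilde V$ for the values at $s_1^k$. Telescoping the Bellman equation gives, for every $\pi$,
$$\big|\bar{\mathbb E}^\pi[x^\top r+\Gamma]-V^*\big|=\Big|\bar{\mathbb E}^\pi\sum_h(\bar P_k-P)(\cdot|s_h,a_h)^\top V^*_{h+1}\Big|\le\bar{\mathbb E}^\pi x^\top b_k.\tag{1}$$
Take $\pi=\pi^*$, for which $\Gamma=0$, and let $d=\bar{\mathbb E}^{\pi^*}x$. Then $\tilde V\ge V^*+d^\top\xi_k-v_k\|d\|_k$. Hence $\tilde V\ge V^*$ with probability at least $\bar\Phi(1)>1/7$.

As a function of $\xi_k$, the value $\tilde V$ is convex. So $\mathbb E_k\tilde V\ge\tilde V(0)\ge\tilde V(\xi_k)-\bar{\mathbb E}^{\pi_k}x^\top\xi_k$. By Markov's inequality,
$$V^*-\mathbb E_k\tilde V\le7\,\mathbb E_k(\tilde V-\mathbb E_k\tilde V)^+\le7\,\bar{\mathbb E}_k|x^\top\xi_k|.$$
Now use (1) with $\pi_k$, together with $\tilde V=\bar{\mathbb E}^{\pi_k}x^\top(\tilde r_k+b_k)$. This gives
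$$\bar{\mathbb E}_k\Gamma\le\bar{\mathbb E}_k\big[8|x^\top\xi_k|+v_k\|x\|_k+2x^\top b_k\big].$$
Finally, let $Z=\max_\tau|x^\top\xi_k|/(v_k\|x\|_k)$. It is the largest absolute value among at most $(2SA)^H$ standard Gaussians, so $\mathbb E_k(Z-\beta_k)^+\le(2SA)^He^{-\beta_k^2/2}=k^{-2}$. Since $\|x\|_k\le\sqrt H$, the lemma follows. ∎

### A.3 Changing the Model

Set $q_k(\tau)=\sum_h\min\{1,41SH^2\iota/n_k(s_h,a_h)\}$.

**Lemma 6 (Multiplicative Comparison).** *For every function $\psi$ from paths to $[0,F]$,*
$$\bar{\mathbb E}_k\psi\le2\,\mathbb E_k\psi+2F\,\mathbb E_kq_k,\qquad \mathbb E_k\psi\le2\,\bar{\mathbb E}_k\psi+F\,\mathbb E_kq_k.$$

*Proof.* Call $(s,a,s')$ *known* if $n_k(s,a)P(s'|s,a)\ge32H^2\iota$. For a known transition, $\bar P_k/P$ is within $1/(2H)$ of $1$. So the probabilities of a prefix made of known transitions agree under the two kernels up to a factor $2$.

An unknown transition from a visited pair has probability at most $41H^2\iota/n_k(s,a)$ under both kernels. Split according to the first step at which a path takes an unknown transition or ends early. The probability that such a step exists is at most $\mathbb E_kq_k$ under $P$, and at most $2\mathbb E_kq_k$ under $\bar P_k$. ∎

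### A.4 Summing over Episodes

We may assume $K\ge(SA)^2$, since otherwise $\mathrm R(K)\le HK\le SAH\sqrt K$. For $k\le K$, both $\psi_k$ and $\Gamma$ are bounded by some $F=\tilde O(\sqrt{SA}H^{3/2})$. Lemmas 5 and 6 give
$$\mathbb E_k\Gamma\le\mathbb E_k[4\psi_k+5Fq_k]+16v_k\sqrt H/k^2.$$
For TS, Lemma 6 is not needed and the term $q_k$ is absent.

By (U2) and $\|\hat d_k\|_k\le\sqrt H$, we have $\sum_k\|\hat d_k\|_k=\tilde O(\sqrt{SAK}+SA\sqrt H)$. After the first $2H$ visits to a pair, its $i$-th visit has $n_k\ge i/2$. So, along the observed trajectories $\tau_k$,
$$\sum_k\hat d_k^\top b_k=\tilde O(H\sqrt{SAHK}+SAH^2),\qquad\sum_kq_k(\tau_k)=\tilde O(S^2AH^2).$$
Apply (U3) to the per-episode regret and to $(4\psi_k+5Fq_k)(\tau_k)$, with $\delta'=\delta/(10K^2)$, and take a union bound over $K$. Since $v_k\beta_k=\tilde O(H\sqrt{SA})$ and $H\le SA\le\sqrt K$, the theorem follows. ∎

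## B Proof of Proposition 3

Take $L=\lfloor S/H\rfloor$ disjoint chains of $H$ states. Every action moves one step along the chain, and the last state loops. Each episode starts at the head of a uniformly random chain. Here and below, leftover states are unreachable. Set
$$A'=\lfloor A/2\rfloor,\qquad n_0=\lfloor K/(2L)\rfloor,\qquad\Delta=v_K\sqrt{A'/n_0}.$$
Since $n_0/A'\ge B^2$, we have $\Delta\le1$ and $\lambda S\le n_0/A'$. In each state, an independent uniformly random action has deterministic reward $\Delta$. The other actions are *bad* and have reward $0$.

Fix a state $s$ with good action $a^*$, and consider its first $n_0$ visits. Let $X$ count the bad plays among them. Call such a visit *contested* if all of the following hold:

- its episode satisfies $k\ge\sqrt K$;
- at least $A'$ bad actions have been tried at $s$;
- $a^*$ has been played at least as often as all bad actions together.

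At a contested visit, some bad action $a$ has $1\le n_k(s,a)\le\min\{n_0/A',n_k(s,a^*)\}$. It has the same row of $\bar P_k$ as $a^*$, and its bonus is no smaller. Put $y=\mathbf e_{s,a}-\mathbf e_{s,a^*}$. By Cauchy–Schwarz,
$$1=y^\top\mathbf e_{s,a}\le\|y\|_k\sqrt{\lambda+n_k(s,a)}\le\|y\|_k\sqrt{2n_0/A'}.$$
The scores are noiseless, so $\|\hat r_k-r\|_{G_k}\le\sqrt{\lambda S}\,\Delta\le v_K$. Regularity gives $v_k\ge v_K/2$. Therefore
$$y^\top\hat r_k\ge-\Delta-v_K\|y\|_k\ge-5v_k\|y\|_k.$$
So a contested visit results in a bad play with conditional probability at least $\bar\Phi(5)$.

Let $E$ be the event that $s$ receives $n_0$ visits and that $a^*$ is not played before $A'$ other actions have been. Until $a^*$ is played, the run agrees with one in which all rewards at $s$ are zero. So the second condition has probability at least $1/2$. The first has probability at least $5/6$ by Chebyshev's inequality, and thus $\Pr(E)\ge1/3$.

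At most $X$ good plays occur while the good count is below the bad count. On $E$, every other good play after episode $\sqrt K$ is contested. Hence
$$n_0/3\le\sqrt K+\big(2+1/\bar\Phi(5)\big)\mathbb EX.$$
Since $\sqrt K\le n_0/6$, we get $\mathbb EX\ge cn_0$. The regret, averaged over the good actions, is at least $cLHn_0\Delta\ge c\,v_K\sqrt{SAHK}$. Some fixed choice of good actions attains this bound. ∎

## C The Simulation Lemma

Appendices C and D assume the conditions of Theorem 2.

### C.1 A Family of MDPs

Fix $\rho\in[0,1]$ with $\rho\le v_1/(2\sqrt{A\lambda})$. Unless stated otherwise, all actions at a state behave identically and rewards are deterministically zero. The MDP has the following parts.

- Two absorbing states $\bot$ and $\top$. The reward at $\top$ is $1$.
- **Cells.** A cell $m$ is a chain $m^-\to m^+\to m^0$, with $m^0$ absorbing. The reward at $m^+$ is $\rho$.
- **Gates.** At a gate, action 1 (*pass*) has one transition law and the other actions (*fail*) share another. Gates lead only to gates, cells, $\bot$ and $\top$.
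- A **calibration chain** of $H-1$ states. It leads to a uniformly random element of the set consisting of $\bot$ and all gates. That state is therefore visited at step $H$.
- Two **runways**, each a chain of $H-4$ states. The *quiet* runway has zero rewards, and the *noisy* runway has Bernoulli$(1/2)$ rewards. A runway usually leads to $\top$, and occasionally to a gate.

The initial state is uniform over the heads of the three chains, $\bot$, $\top$, and all states $m^-$ and $m^0$. An episode that moves from a runway to a gate is a *call*. The probability of a call does not depend on the policy, and we require it to be at most $B^{-119}$.

Let $u_m=\sum_a(\mathbf e_{m^+,a}-\mathbf e_{m^-,a})$. Episode $l$ *writes* to $m$ if $u_m^\top\hat d_l=\pm1$. Only calls write. At episode $k$, define
$$w_m=2A\lambda+\sum_{l<k}(u_m^\top\hat d_l)^2,\qquad Y_m=\sum_{l<k}(u_m^\top\hat d_l)(\hat V_l-\hat d_l^\top r),\qquad\zeta_m=\frac{u_m^\top G_k\xi_k}{v_k\sqrt{w_m}}.$$
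We call $w_m$ the *weight* of the cell. A trajectory meets at most one cell, so $u_m^\top G_ku_{m'}=w_m\mathbb 1\{m=m'\}$. Hence the $\zeta_m$ are independent standard Gaussians, independent of the past. The normal equations give
$$\theta_m:=\frac{u_m^\top G_k(\tilde r_k-r)}{w_m}=\frac{Y_m-A\lambda\rho}{w_m}+\frac{v_k\zeta_m}{\sqrt{w_m}}.\tag{2}$$
The *ideal MDP* of episode $k$ is the true MDP with the rewards at each $m^\pm$ shifted by $\pm\theta_m$.

**Lemma 7 (Simulation Lemma).** *For either algorithm, the following holds with probability $1-O(1/B)$. There is no call in the first $k_0=B^{118}$ episodes. In every call up to episode $K$, the algorithm's action values at gates in the last four steps are within $B^{-48}$ of the optimal action values of the ideal MDP.*

### C.2 Proof of Lemma 7

**The good event.** Let $\epsilon=B^{-56}$. We use (U1), (U4) and Gaussian concentration. With probability $1-O(1/B)$, for all $k\le K$ and all visited pairs,
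$$\|\hat r_k-r\|_{G_k}\le B^2/2,\qquad\|\xi_k\|_{G_k}\le B^2/2,\qquad\|(\bar P_k-P)(\cdot|s,a)\|_1\le B/\sqrt{n_k(s,a)}.$$
The middle inequality has conditional probability at least $1-K^{-2}$ given any past. A call occurs in the first $k_0$ episodes with probability at most $1/B$.

**Calls occur only in clean episodes.** A trajectory is *familiar* at episode $k$ if $\|x\|_k\le\epsilon$ and all its pairs have $n_k\ge\epsilon^{-2}$. By (U2) and counting, at most $B^3\epsilon^{-2}$ episodes have an unfamiliar trajectory.

Episode $k$ is *clean* if every trajectory that $\pi_k$ can generate without a call is familiar. Each such trajectory has probability at least $B^{-2}$. So the expected number of unclean episodes is at most $B^5\epsilon^{-2}=k_0/B$. Whether an episode is a call is independent of whether it is clean. Thus, with probability at least $1-B^{-2}$, every call is clean.

In a clean episode, $\pi_k$ uses only visited actions at an absorbing state $s$. These have equal rows in $\bar P_k$, and ties have probability zero. So $\pi_k$ uses one action $a$ at $s$ in all steps, and $\|\mathbf e_{s,a}\|_k\le\epsilon/H$. Subtracting familiar trajectories now shows two facts:

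- the count vector of each runway under $\pi_k$ has norm at most $2\epsilon$;
- $\|\mathbf e_{g,\pi_k(g,H)}\|_k\le3\epsilon$ for every gate $g$.

**Gates and cells are learned before the first call.** By Markov's inequality, with probability at least $1-20/B$ there is $k\le k_0$ whose conditional probability of being unclean is at most $1/20$. Fix the history before such a $k$. Let $(s,h)$ be one of $(m^-,1)$, $(m^0,1)$, $(\bot,1)$ or $(g,H)$. By the preceding bounds, with conditional probability at least $0.9$,
$$\tilde V_h(s)\le V_h^*(s)+4B^2\epsilon.\tag{3}$$

Every action sequence from $(s,h)$ defines a deterministic path under $\bar P_k$, and its count vector satisfies $x^\top(\tilde r_k+b_k)\le\tilde V_h(s)$. No call has occurred, so $G_k$ is block diagonal. The path lies either in the block of a single cell, or in the block formed by the calibration chain, the gates and $\bot$. The scores in that block are noiseless, and its reward vector has Euclidean norm at most $\rho\sqrt A$. Hence
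$$|x^\top(\hat r_k-r)|\le\rho\sqrt{A\lambda}\,\|x\|_k\le v_k\|x\|_k/2.$$
The event $x^\top\xi_k\ge v_k\|x\|_k$ has probability above $0.15$, so it intersects (3). It follows that
$$v_k\|x\|_k/2+x^\top b_k\le V_h^*(s)-x^\top r+4B^2\epsilon.\tag{4}$$

If the path contained an unvisited pair, the left side would be at least $v_k/(2\sqrt\lambda)\ge\max\{\sqrt2\rho,B^{-3/2}/2\}$. This is impossible, since $V_h^*(s)\le\rho$. So the path is complete and $x^\top r=V_h^*(s)$. Then (4) gives $\|x\|_k\le8B^3\epsilon$. For UCBVI-TS it also gives $n_k^{-1/2}\le4B^3\epsilon$ along the path.

Norms only decrease and counts only increase, so the following hold from episode $k_0$ on:

- All pairs at gates, at $\bot$ and at $m^0$, and all sums $\mathbf e_{m^-,a}+\mathbf e_{m^+,a'}$, have norm $O(B^3\epsilon)$.
- At gates, cells and $\bot$, all bonuses and $\ell_1$ transition errors are $O(B^4\epsilon)$.

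**The values in a call.** Let $k$ be a call and $D=\tilde r_k-r$, so that $\|D\|_{G_k}\le B^2$. Then $D=O(B^5\epsilon)$ at gates, at $\bot$ and at every $m^0$. With $t=D(m^+,1)$, we also have $D(m^\pm,a)=\pm t+O(B^5\epsilon)$ for all $a$.

An earlier write to $m$ consists of a runway in a clean episode, one pair at $m^\pm$, and three pairs at gates or at $m^0$. So it satisfies $\hat d_l^\top D=(u_m^\top\hat d_l)t+O(B^5\epsilon)$. Therefore
$$w_m\theta_m=\lambda u_m^\top D+\sum_{l<k}(u_m^\top\hat d_l)\hat d_l^\top D=w_m\big(t+O(B^5\epsilon)\big).$$
Thus the algorithm's rewards at gates, cells and $\bot$ are within $O(B^5\epsilon)$ of the ideal ones. Since the episode is clean, its values at $\top$ in the last four steps have error $O(B^2\epsilon)$. Finally, $|\theta_m|\le B^2/\sqrt{w_m}\le B^3$, so the ideal values in these steps are $O(B^3)$. Four steps of backward induction give a total error $O(B^7\epsilon)\le B^{-48}$. ∎

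## D Proof of Proposition 4

Below, "w.h.p." means with probability $1-o(1)$ as $S\to\infty$, uniformly in the other parameters. We work on the event of Lemma 7. In both constructions, one gate, the *trap*, is called from the quiet runway with probability $B^{-128}$ per episode.

We show that failing at the trap has a true gap of at least $cB^{-2}$, and that w.h.p. the algorithm fails there in every call. The trap is called at least $KB^{-128}/2$ times w.h.p. So $\mathbb E\,\mathrm R(K)\ge cKB^{-130}\ge K/B^{131}$.

### D.1 The Case $v_K\le c_0\sqrt{SA\lambda/\log K}$

Take $N=\lfloor S/8\rfloor$ cells and $\rho=\min\{1,v_1/(2\sqrt{A\lambda})\}\ge B^{-2}/2$. The trap is the only gate. Passing leads to a uniformly random $m^+$, and has true value $\rho$. Failing leads to $\top$ with probability $\rho/4$ and otherwise to $\bot$, and has value $3\rho/4$.

W.h.p. the average of the $\zeta_m$ is at most $2\sqrt{\log K/N}$ in every episode. As long as no write has occurred, (2) bounds the ideal value of passing by
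$$\rho/2+2v_K\sqrt{\log K/(2A\lambda N)}\le5\rho/8.$$
If $\rho=1$, the inequality holds for small $c_0$. Otherwise it follows from $v_K\le v_1\log(eK)$ and $\log K\le S^{1/4}$. By induction, the algorithm always fails and no write occurs.

### D.2 The Case $v_K\le c_0\sqrt{SH/(\log S\log K)}$

Take $\rho=0$, and let $J$ be the smallest even integer with $J\ge\log_2S$. Set
$$N=\Big\lfloor\frac{S}{10(J+2)}\Big\rfloor,\quad\kappa=\sqrt{\frac{\log K}{N}},\quad\sigma=\frac{\sqrt{H-4}}2,\quad M=B^4,\quad T=B^{125},\quad\eta=B^{-14},\quad\omega=B^{-5}.$$
Then $S^{-1/2}\le\kappa=o(1)$ and $v_K\kappa\le Cc_0\sigma$. We use $N$ *clock cells*, and cells $(j,i)$ for $0\le j\le J$ and $i\in[N]$.

**Probes.** A probe is a next-state distribution for a gate entered at step $h$. We use three kinds, and name each by its ideal value.

- A constant $\Delta\in[0,1]$: go to $\top$ with probability $\Delta/(H-h)$, and otherwise to $\bot$.
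- $\theta_m$: go to $m^+$.
- $\Theta=\frac1N\sum_{m\text{ clock}}\max\{\theta_m,0\}$, for $h\le H-2$: go to a uniformly random one of $N$ auxiliary gates. The gate of clock cell $m$ passes to $m^+$ and fails to $\bot$.

**Instructions.** A *test* "$X>X'$" of strength $\eta'$ is a gate built from two probes. Passing follows $X$ with probability $\eta'$, and otherwise *continues*. Failing follows $X'$ with probability $\eta'$, and otherwise goes to $\bot$.

An *instruction* begins with two tests, of strengths $\eta$ and $\eta^2$, at steps $H-3$ and $H-2$. It continues to a uniformly random one of $N$ third tests, of strength $\eta^3$. The $i$-th of these continues to $m^+$ or $m^-$ with equal probability, where $m$ is its *target*. This happens at step $H$, so it is a write.

The write has ideal value $(\theta_m-\theta_m)/2=0$. So at a test of strength $\eta^\ell$, the ideal advantage of passing is $\eta^\ell(X-X')+O(\eta^{\ell+1}B^3)$. Lemma 7 therefore gives
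$$\text{a test passes if }X-X'\ge\omega,\quad\text{and fails if }X-X'\le-\omega.\tag{5}$$

**The program.** The *clock instruction* is called from the quiet runway with probability $NM/T$. All its tests are "$1>0$", and its targets are the clock cells.

Set $f(k)=v_k\sqrt{T/(2\pi Mk)}$, $t_j=4^{j+5}T$ and $t_*=4t_{J+1}\le CS^2T$. For each *phase* $j=0,\dots,J+1$ there is one more instruction. Its first two tests are "$f(t_j)>\Theta$" and "$\Theta>f(2t_j)$". The rest is given below, where $z_{j,k}=5v_{t_j}/v_k$.

| Phase $j$ | Runway | Third test $i$ | Target | $\phi_{j,k}$ |
|---|---|---|---|---|
| $0$ | noisy | $1>0$ | $(0,i)$ | $1$ |
| $1$ | quiet | $\theta_{(0,i)}>0$ | $(1,i)$ | $1/2$ |
| $2,\dots,J$ | quiet | $\theta_{(j-1,i)}>5v_{t_j}/\sqrt M$ | $(j,i)$ | $\bar\Phi(z_{j,k})$ |
| $J+1$ | quiet | $\theta_{(J,i)}>5v_{t_j}/\sqrt M$ | $(0,i)$ | $\bar\Phi(z_{j,k})$ |

Phase $j$ is called with probability $NM/\sum_{t_j<k\le2t_j}\phi_{j,k}$ in every episode. By regularity, $z_{j,k}\in[4,6]$ for $t_j/2\le k\le4t_j$.

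Finally, let $\gamma=\sigma/(100\sqrt M)$. Passing at the trap follows, with equal probability, the constant probe $\gamma$ or the probe of a uniformly random cell $(0,i)$. Failing leads to $\bot$. The true gap is $\gamma/2\ge cB^{-2}$.

The construction uses at most $3H+0.4S+o(S)\le S$ states. The total call probability is at most $CNM/T\le B^{-119}$, as required.

**Pre-drawn randomness.** For each episode, draw in advance the type of call, the index $i$, the coins that decide whether probes are followed, the sign of the write and the runway rewards. Together with the vectors $\zeta$, these are i.i.d. across episodes. The expected number of calls up to $t_*$ is $O(B^8)$. So w.h.p. no probe is followed and the trap is not called up to episode $t_*$.

**Step 1: the phases run in order.** Clock cells have $Y_m=0$. As long as the probe $\Theta$ is not followed, their weights depend only on the pre-drawn variables. By Chernoff bounds, w.h.p. these weights are $(1\pm C\kappa)Mk/T$ for all $T\le k\le K$. By Gaussian concentration, w.h.p. the average of $\max\{\zeta_m,0\}$ over clock cells is $(1\pm C\kappa)/\sqrt{2\pi}$ in every episode. Hence
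$$\Theta=(1\pm C\kappa)f(k)\ \text{ for }T\le k\le K,\qquad\Theta\ge f(T)/3\ \text{ for }k_0\le k\le T.$$
The second bound uses $v_k\ge v_T/2$, which holds because $k_0^2\ge T$.

Regularity gives $f(k')/f(k)\le(k/k')^{1/4}$ for $T\le k\le k'$. In particular, $f(t_0)\le f(T)/5$. Also $f(t_*)\ge cB^{-4}$, so $\omega\le\kappa f(t_*)$. By (5), a call of phase $j$:

- passes its first two tests if $k$ lies in the *inner window* $[(1+C\kappa)t_j,(2-C\kappa)t_j]$;
- fails one of them if $k$ lies outside the *outer window* $[(1-C\kappa)t_j,(2+C\kappa)t_j]$.

The outer windows are disjoint. After $t_*$, a call of any phase passes its first test and fails its second. Both chosen actions have constant probes. By induction, the probe $\Theta$ is never followed, and these conclusions hold up to episode $K$.

**Step 2: the initial errors.** After phase 0, each cell $(0,i)$ has weight $(1\pm C\kappa)M$ w.h.p. Put $y_i=Y_{(0,i)}/(\sigma\sqrt M)$. Later writes are noiseless and do not change $y_i$.

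Let $y_i'$ be the corresponding normalized sum of signed noises over *all* calls of phase 0 with index $i$ in $(t_0,2t_0]$. Given the calls, the $y_i'$ are independent Rademacher sums, w.h.p. of variance $1\pm C\kappa$. By the central limit theorem, their mean absolute value is $\sqrt{2/\pi}+o(1)$.

The difference $y_i-y_i'$ agrees with a sum over the calls between the inner and outer windows. Whether a call writes is independent of its signed noise, so this sum has second moment $O(\kappa)$. By Chebyshev's and Markov's inequalities, w.h.p.
$$\frac1N\sum_iy_i=o(1),\qquad\frac1N\sum_i|y_i|\ge\frac23.\tag{6}$$

**Step 3: amplification.** Let $W_{j,i}$ be $2A\lambda$ plus the number of writes of phase $j$ with index $i$. We use the following counting fact, for $0\le a\le1/4$.

Suppose that the third test passes whenever the $\zeta$ of the cell it reads exceeds a deterministic level with tail probability at least $(1+3a)\phi_{j,k}-\kappa$. Count the calls with index $i$ in the inner window in which this level is exceeded. This is a sum of independent indicators of the pre-drawn variables. Its mean is at least $(1+3a-C\kappa)M$, because $\phi_{j,k}\ge\bar\Phi(6)$. By a Chernoff bound, except with probability $1/K$,
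$$W_{j,i}\ge(1+3a-C_1\kappa)M,$$
where $C_1\ge1$ is an absolute constant. Similarly, suppose that the test passes only above a level with tail probability at most $(1-3a)\phi_{j,k}+\kappa$. Counting in the outer window gives $W_{j,i}\le(1-3a+C_1\kappa)M$. We use $O(JN)$ such bounds, so w.h.p. all of them hold.

Set $a_j=\min\{2^{j-1}C_1\kappa,1/4\}$. Call $(j,i)$ *high* if $W_{j,i}\ge(1+a_j)M$, and *low* if $W_{j,i}\le(1-a_j)M$.

*Phase 1.* Suppose $y_i\ge0.01$. By (2) and (5), the test passes whenever $\zeta\ge\kappa-\sigma/(200v_K)$. For small $c_0$, this includes all $\zeta\ge-4a_1$, an event of probability at least $(1+3a_1)/2$. So $(1,i)$ is high. Symmetrically, $(1,i)$ is low if $y_i\le-0.01$.

*Phase $j\ge2$.* The cell being read has $Y=0$ and weight $W_{j-1,i}$. Write $a=a_{j-1}$ and $z=z_{j,k}\ge4$.

- If $(j-1,i)$ is high, the test passes only when $\zeta\ge z\sqrt{1+a}-\kappa$. By (U5), this has probability at most $e^{-8a}\phi_{j,k}+\kappa\le(1-3a)\phi_{j,k}+\kappa$. So $W_{j,i}\le(1-2a)M$, and $(j,i)$ is low.
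- If $(j-1,i)$ is low, the test passes whenever $\zeta\ge z\sqrt{1-a}+\kappa$. By (U5), this has probability at least $e^{8a}\phi_{j,k}-\kappa$. So $W_{j,i}\ge(1+2a)M$, and $(j,i)$ is high.

Since $J$ is even, $(J+1,i)$ has the same status as $(1,i)$. Moreover, $a_{J+1}=1/4$.

**Step 4: the trap.** The last phase writes back to $(0,i)$. The final weight $w_i$ of this cell is therefore at least $2.2M$ if $y_i\ge0.01$, and at most $1.8M$ if $y_i\le-0.01$. It is always at least $0.99M$. In every case,
$$y_iM/w_i\le y_i/2-|y_i|/22+0.006.$$
Averaging over $i$ and using (6) gives
$$\frac1N\sum_i\frac{Y_{(0,i)}}{w_i}\le-\frac{0.02\,\sigma}{\sqrt M}=-2\gamma.$$
The Gaussian part of $\frac1N\sum_i\theta_{(0,i)}$ has standard deviation at most $v_K/\sqrt{0.99MN}$. So w.h.p., for small $c_0$, it is at most $3v_K\kappa/\sqrt M\le\gamma/2$ in all episodes $t_*<k\le K$.

The ideal value of passing at the trap is then at most $-\gamma/4$, while failing has value $0$. By Lemma 7, the algorithm fails. Failing writes nothing, so by induction it fails in every call of the trap. ∎

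## E Useful Results

**(U1)** (Abbasi-Yadkori et al., 2011, Theorem 2; Efroni et al., 2021, Proposition 1.) With probability at least $1-\delta'$, for all $k$,
$$\|\hat r_k-r\|_{G_k}\le\sqrt{\tfrac14SAH\log\tfrac{1+kH^2/\lambda}{\delta'}}+\sqrt{\lambda SA}.$$

**(U2)** (Abbasi-Yadkori et al., 2011, Lemma 11.) $\sum_{k\le K}\min\{1,\|\hat d_k\|_k^2\}\le2SA\log(1+KH^2/\lambda)$.

**(U3)** (A standard consequence of Freedman's inequality.) Let $X_1,\dots,X_K\in[0,F]$ be adapted, with conditional means $\mu_k$. Each of the inequalities $\sum X_k\le2\sum\mu_k+4F\log(1/\delta')$ and $\sum\mu_k\le2\sum X_k+4F\log(1/\delta')$ holds with probability at least $1-\delta'$.

**(U4)** (Weissman et al., 2003.) With probability at least $1-\delta'$, the empirical distribution of $n$ i.i.d. samples on $S$ points has $\ell_1$ error at most $\sqrt{2(S+\log(1/\delta'))/n}$.

**(U5)** For $0\le z\le z'$, we have $\bar\Phi(z')\le e^{-(z'^2-z^2)/2}\bar\Phi(z)$. Indeed, $e^{z^2/2}\bar\Phi(z)=(2\pi)^{-1/2}\int_0^\infty e^{-zt-t^2/2}\,dt$ decreases in $z$.
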